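# Achievable Average Flows and Exact Min-Max Control in Networks with Node-wise Demand Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the on-line control of a time-invariant single-commodity network, possibly with gains and buffers, in which the current demand is measured. The demand profile of each node is only known to be majorized by a given curve. We prove that every schedule for the *coincident* demand, in which all nodes run through their curves in decreasing order, can be converted into a causal strategy for all such demands. On each arc the strategy carries exactly the scheduled total, with a profile majorized by the scheduled one. If the schedule restores the buffers, so does the strategy, with no larger peak deviation. Multistage min-max problems with costs on average flows, convex arc costs and buffer-size costs thus reduce to one scenario. For interval demands with a known long-run average, we obtain a compact linear description of all achievable average flows. Affine strategies can lose a factor arbitrarily close to the number of uncertain demands in the size of the demand set, and no more.

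## I. INTRODUCTION

In multistage robust optimization, decisions adapt to uncertain data as these are revealed [4]. For network flows, even two stages lead to NP-hard problems [5], so decisions are usually restricted to affine rules. Affine rules are exact for certain problems with a scalar state [6] and under certain supermodularity conditions [7].

Bauso, Blanchini and Pesenti brought long-term contracts into this framework. In [2] they asked which average flows are *achievable*, that is, can be guaranteed when only the range and the average of the demand are known. They gave linear programming conditions, proved that a static strategy has to be affine, and built their strategy for buffered networks from the affine one; see also [3]. In [1] they considered a convex cost of the averages and admitted strategies with arbitrary memory. They showed that memory does not lower the min-max cost when the average demand is unrestricted. For a given average demand, they obtained a lower bound that is tight when its minimizer is achievable [1, Remark 8].

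We determine what strategies with memory can guarantee in single-commodity networks whose demands are constrained separately at each node.

The main result, Theorem 2, concerns a finite horizon. It says that a clairvoyant schedule for one scenario, the coincident demand, can be matched causally on every admissible demand. The comparison holds for all arcs and buffers at once, and it has no error term. The strategy uses the schedule and the network matrix, but not the capacities or the cost. We also prove that the property characterizes networks with gains among all matrices.

The same construction gives the achievable long-run flows for interval demands, and with them the min-max cost for each average demand. The affine condition is not necessary when memory is unrestricted. With $r$ uncertain demands of widely different averages, an affine strategy may need almost $r$ times as much capacity on an arc.

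Several ingredients are classical. Demands at different nodes are substitutes [8], [9]. With the rearrangement inequality [10], this shows that coincident demand is worst for an *off-line* problem with additive costs and no buffers. Long, Qi and Zhang [11] use this type of reasoning in two-stage distributionally robust optimization. Approachability and queue-based methods [12], [13], [14] meet average targets on-line, but only up to an error. Exact causal policies based on duration curves are known for flexible loads or storage units at a single bus [15], [16]. What is new here, to our knowledge, is the exact causal comparison on an arbitrary network, including its buffers, and the resulting description of the achievable flows.

Section II formulates the problems. Sections III and IV treat the finite horizon, without and with buffers. Section V deals with long-run averages, and Section VI compares memory with affine strategies.

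## II. PROBLEM DESCRIPTION

The network is given by a matrix $B\in\mathbb R^{n\times m}$.

**Assumption 1:** Each column of $B$ has at most one positive entry and at most one negative entry.

This covers incidence matrices, arcs from or to the outside, and arcs with gains or losses. The matrix $[B\;\;I]$ inherits the property. Assumption 1 is in force except in the converse part of Theorem 2.

**Assumption 2:** Strategies are *causal*: the flow $u(t)$ may depend on the present and past demand only.

Inequalities, maxima, absolute values and positive parts $[\cdot]_+$ of vectors are taken componentwise.

For real sequences $a,b$ of length $T$, write $a\prec_w b$ if, for every $k$, the sum of the $k$ largest entries of $a$ is at most that of $b$. Write $a\prec b$ if in addition the totals agree. We use the following standard facts [17].

- The set $\{a:a\prec b\}$ is the convex hull of the permutations of $b$.
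- $a\prec b$ holds if and only if $\sum_t\varphi(a_t)\le\sum_t\varphi(b_t)$ for all convex $\varphi$.
- A *pinch*, which replaces two entries by two numbers lying between them and having the same sum, produces a majorized sequence.

For sequences of vectors, $\prec$ and $\prec_w$ apply to each coordinate separately.

### A. Finite horizon

The buffers, measured from their initial levels, obey
$$x(t)=x(t-1)+Bu(t)-w(t),\qquad x(0)=0,\qquad t=1,\dots,T. \tag{1}$$

We are given vectors $\hat w^1\ge\dots\ge\hat w^T$, which form the *coincident demand* $\hat w$. The relation $w\prec\hat w$ allows every node to reorder its own values in time, independently of the other nodes, and to take mixtures of such reorderings. A *plan* is any sequence of flows $\hat u=(\hat u^1,\dots,\hat u^T)$, regarded as a response to $\hat w$.

**Definition 1:** A cost $J(u,E)\in\mathbb R\cup\{+\infty\}$, depending on a flow sequence $u$ and on buffer sizes $E\ge0$, is *monotone* if $u\prec u'$ and $E\le E'$ imply $J(u,E)\le J(u',E')$.

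An example is
$$J(u,E)=\Psi\Big(\frac1T\sum_t u(t)\Big)+\sum_{t}\sum_e\varphi_e(u_e(t))+H(E), \tag{2}$$
with $\Psi$ arbitrary, each $\varphi_e$ convex and $H$ nondecreasing. Infinite values express contracts on the averages, arc capacities and buffer limits.

**Problem 1:** Minimize, over causal strategies, the worst case over $w\prec\hat w$ of a monotone cost $J(u,\max_t|x(t)|)$, subject to $x(T)=0$.

### B. Long-run averages

As in [1], [2], time is now continuous, $\dot x=Bu-w$, and demands are piecewise continuous. We take $x(0)=0$ and
$$u(t)\in\mathcal U=[u^-,u^+],\qquad w(t)\in\mathcal W=[w^-,w^+]\subseteq B\,\mathcal U .$$
Put $\mathcal U(w)=\{u\in\mathcal U:Bu=w\}$ and $Av_T[f]=\frac1T\int_0^Tf$. The limit of $Av_T[f]$, when it exists, is $Av[f]$.

**Definition 2:** Given $\bar w\in\mathcal W$, a flow $\bar u$ is *achievable* if some causal strategy keeps $x$ bounded and gives $Av[u]=\bar u$ for every demand with $Av[w]=\bar w$.

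**Problem 2:** Find all achievable flows.

Let $1,\dots,r$ be the nodes with $w_i^-<w_i^+$, and put
$$z_i(w)=\frac{w_i-w_i^-}{w_i^+-w_i^-},\qquad \theta_i=z_i(\bar w).$$
Number these nodes so that $\theta_1\ge\dots\ge\theta_r$. Set $z_0=\theta_0=1$ and $z_{r+1}=\theta_{r+1}=0$.

For $k=0,\dots,r$, let $w^{(k)}$ be the vertex of $\mathcal W$ at which exactly the first $k$ uncertain demands are maximal, and let $\pi_k=\theta_k-\theta_{k+1}$. Then $\sum_k\pi_k=1$ and $\sum_k\pi_kw^{(k)}=\bar w$. The answer to Problem 2 will be the polytope
$$\mathcal A(\bar w)=\Big\{\sum_{k=0}^r\pi_ku^{(k)}:\ u^{(k)}\in\mathcal U(w^{(k)})\Big\}. \tag{3}$$

### C. A motivating example

**Example 1:** An outside arc with flow $g$ feeds a hub that has no demand. Customer $i=1,\dots,r$ receives $s_i$ from the hub and $p_i$ from a private outside supplier. All flows and demands lie in $[0,1]$, and
$$g=\sum_is_i,\qquad s_i+p_i=w_i .$$

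Take $r=2$ and $\bar w=(2/3,1/3)$. Suppose that the contracts prescribe $\bar s_1=\bar s_2=\bar p_1=1/3$ and $\bar p_2=0$.

No affine strategy meets them. The affine function $p_2\ge0$ vanishes at the interior point $\bar w$, so it vanishes identically. Hence $0\le s_1\le\min\{w_1,1-w_2\}$. This forces $s_1=0$ at three vertices, and therefore everywhere.

The prescribed flow nevertheless belongs to (3). Serve $(1,0)$ through the hub, and serve $(1,1)$ by $p_1=s_2=1$. We will see that the contracts can always be met.

## III. MIN-MAX OPTIMALITY WITHOUT BUFFERS

### A. Two static lemmas

Write $y\sqsubseteq f$ if each $y_e$ lies between $0$ and $f_e$. The first lemma is a form of the flow decomposition behind [8], [9]. We include a proof that allows gains.

**Lemma 1:** Let $Bf\ge0$. There is a linear map $L$ such that $La\sqsubseteq f$ and $BLa=a$ whenever $0\le a\le Bf$.

*Proof:* Put $c_{ie}=B_{ie}f_e$, $I_i=\sum_e[c_{ie}]_+$ and $O_i=\sum_e[-c_{ie}]_+$. Then $a_i+O_i\le I_i$.

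By Assumption 1, column $e$ of $(c_{ie})$ has at most one positive entry; call its row $h(e)$. For $\alpha\in[0,1]^n$ let $y_e=\alpha_{h(e)}f_e$, where $\alpha_{h(e)}$ means $0$ if there is no such row. Then $y\sqsubseteq f$, and $By=a$ reads
$$I_i\alpha_i=a_i+\sum_e[-c_{ie}]_+\,\alpha_{h(e)},\qquad i=1,\dots,n. \tag{4}$$

If $I_i=0$, then $a_i=O_i=0$ and equation $i$ holds automatically; we keep $\alpha_i=0$. Divide the other equations by $I_i$ and iterate them from $\alpha=0$. The iterates are nondecreasing, bounded by $1$ and linear in $a$. Their limit solves (4) and is linear in $a$. ∎

The next lemma takes a flow for the current demand out of a list of flows. What remains is a shorter list whose demands are still ordered. In one coordinate this is the interlacing step familiar from majorization theory [17].

**Lemma 2:** Let $y^1,\dots,y^N$ be flows whose demands $b^k=By^k$ satisfy $b^1\ge\dots\ge b^N$, and let $w\le b^1$. There are flows $u,\tilde y^1,\dots,\tilde y^{N-1}$ with the following properties.

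(i) $(u,\tilde y^1,\dots,\tilde y^{N-1})\prec(y^1,\dots,y^N)$ and $Bu=\max(w,b^N)$.

(ii) The demands $\tilde b^k=B\tilde y^k$ satisfy
$$\tilde b^k=b^{k+1}+\max(w,b^k)-\max(w,b^{k+1}), \tag{5}$$
and hence $b^k\ge\tilde b^k\ge b^{k+1}$.

(iii) If $(w,w^2,\dots,w^N)\prec_w(b^1,\dots,b^N)$, then $(w^2,\dots,w^N)\prec_w(\tilde b^1,\dots,\tilde b^{N-1})$.

*Proof:* We construct flows $c^k$ with $Bc^k=\max(w,b^k)$, starting from $c^1=y^1$. Given $c^k$ with $k<N$, put
$$f=c^k-y^{k+1},\qquad a=\max(w,b^{k+1})-b^{k+1}.$$
Since $b^k\ge b^{k+1}$, we have $0\le a\le Bf$. Lemma 1 gives $y\sqsubseteq f$ with $By=a$. Define
$$c^{k+1}=y^{k+1}+y,\qquad \tilde y^k=c^k-y. \tag{6}$$
On every arc this is a pinch of the pair $(c^k,y^{k+1})$. With $u=c^N$ we obtain (i) and (ii).

For $j\le N-1$, summing (5) and using $w\le b^1$ gives
$$\sum_{k\le j}\tilde b^k=\sum_{k\le j+1}b^k-\max(w,b^{j+1})
=\min\Big\{\sum_{k\le j}b^k,\ \sum_{k\le j+1}b^k-w\Big\}.$$
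Under the hypothesis of (iii), the sum of any $j$ of the vectors $w^2,\dots,w^N$ is bounded by both terms of this minimum. Since the $\tilde b^k$ are ordered, (iii) follows. ∎

### B. The strategy

**Theorem 1:** Let $\hat u$ be a plan with $B\hat u^k=\hat w^k$ for all $k$. There is a causal strategy such that every $w\prec_w\hat w$ gives
$$u\prec\hat u,\qquad Bu(t)\ge w(t)\quad(t=1,\dots,T).$$
If $w\prec\hat w$, then $Bu(t)=w(t)$ for all $t$.

*Proof:* The controller stores a list of flows, initially $\hat u$. At time $t$ it applies Lemma 2 to the list and to $w(t)$. It uses the flow $u$ and keeps the shorter list. By induction, three properties hold before each step.

- The demands of the stored flows are ordered, by (ii).
- They weakly majorize $(w(t),\dots,w(T))$, by (iii). In particular $w(t)\le b^1$, so the lemma applies.
- The flows already used, together with the stored flows, are majorized by $\hat u$, by (i).

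After step $T$ the list is empty, so $u\prec\hat u$. Part (i) also gives $Bu(t)\ge w(t)$. If $w\prec\hat w$, then
$$\sum_tBu(t)=\sum_kB\hat u^k=\sum_k\hat w^k=\sum_tw(t),$$
so all these inequalities are equalities. ∎

Any solution of $By=a$, $y\sqsubseteq f$ may be used in (6). Each period therefore needs at most $T-1$ linear feasibility problems of the size of the network.

**Example 2:** In Example 1 take $T=3$ and $\hat w=((1,1),(1,0),(0,0))$, with the flows described there and the zero flow. Suppose that $w(1)=(0,1)$. The controller uses $g=s_2=1$. It retains the two flows $g=s_1=1$ and $p_1=1$. Both remaining demands must equal $(1,0)$, and it serves one in each way. The contracts are met exactly.

## IV. THE CASE OF NETWORKS WITH BUFFERS

A withdrawal from a buffer can be viewed as flow on an extra arc. This alone does not control the buffer level. A plan may fill and empty a buffer many times, and majorization allows all the withdrawals to occur consecutively. We first show that, on the coincident demand, such cycling is never needed.

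For a plan $\hat u$, define its withdrawals and its peak depletion by
$$\hat d^k=\hat w^k-B\hat u^k,\qquad \hat E=\max_{0\le t\le T}\ \sum_{k\le t}\hat d^k .$$

**Lemma 3:** There is a plan $v$, with withdrawals $d^k=\hat w^k-Bv^k$, such that
$$v\prec\hat u,\qquad d\prec\hat d,\qquad d^1\ge\dots\ge d^T,\qquad\sum_k[d^k]_+\le\hat E .$$

*Proof:* Put $S^t=\sum_{k\le t}d^k$. Consider the plans with $v\prec\hat u$, $d\prec\hat d$ and $S^t\le\hat E$ for $0\le t\le T$. They form a compact set containing $\hat u$. In the spirit of [18], choose one that minimizes
$$Q=\sum_k\big(\|v^k\|_2^2+\|d^k\|_2^2\big).$$

Suppose that $\delta=d^k-d^{k+1}$ has a negative entry, and let $f=v^k-v^{k+1}$. Since $Bf+\delta=\hat w^k-\hat w^{k+1}\ge0$, we have
$$Bf+[\delta]_+\ge[-\delta]_+\ge0 .$$
Lemma 1 for the matrix $[B\;\;I]$ gives $(y,\eta')\sqsubseteq(f,[\delta]_+)$ with $By+\eta'=[-\delta]_+$. Put $\eta=\eta'-[-\delta]_+$. Then
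$$By+\eta=0,\qquad (y,\eta)\sqsubseteq(f,\delta),\qquad\eta\ne0 .$$

For small $\varepsilon>0$, subtract $\varepsilon(y,\eta)$ from $(v^k,d^k)$ and add it to $(v^{k+1},d^{k+1})$. The balance equations are preserved. Every coordinate undergoes a pinch, so both majorizations are preserved.

The only partial sum that changes is $S^k$, which becomes $S^k-\varepsilon\eta$. It increases only at nodes with $\delta_i<0$. At those nodes there is slack, because
$$2S_i^k=S_i^{k-1}+S_i^{k+1}+\delta_i<2\hat E_i .$$
The new plan is therefore admissible. But $Q$ changes by
$$-2\varepsilon\,(y^\top f+\eta^\top\delta)+O(\varepsilon^2)<0,$$
a contradiction.

Thus $d^1\ge\dots\ge d^T$, and consequently $\sum_k[d^k]_+=\max_tS^t\le\hat E$. ∎

We can now state the main result.

**Theorem 2:** Under Assumption 1, for every coincident demand $\hat w$ and every plan $\hat u$ there is a causal strategy for (1) with the following properties.

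(i) For every $w\prec_w\hat w$, we have $u\prec\hat u$ and $x(t)\ge-\hat E$ for all $t$.

(ii) If $\sum_k\hat d^k=0$, then every $w\prec\hat w$ gives
$$u\prec\hat u,\qquad w-Bu\prec\hat d,\qquad \max_t|x(t)|\le\hat E,\qquad x(T)=0. \tag{7}$$

Conversely, suppose that $B$ violates Assumption 1. Then there are $\hat w$ and $\hat u$, with $T=2$ and $\sum_k\hat d^k=0$, and a demand $w\prec\hat w$ for which no flow sequence, causal or not, satisfies (7).

*Proof:* Take $(v,d)$ from Lemma 3. Apply Theorem 1 to the matrix $[B\;\;I]$ and the plan $(v^k,d^k)_k$. We obtain causal sequences $u\prec v$ and $\omega\prec d$ with $Bu(t)+\omega(t)\ge w(t)$. Since the positive part is convex,
$$-x(t)\le\sum_{s\le t}\omega(s)\le\sum_{s=1}^T[\omega(s)]_+\le\sum_k[d^k]_+\le\hat E .$$
This proves (i).

In case (ii), Theorem 1 gives $\omega=w-Bu$. Also $\omega\prec\hat d$, so $\sum_s\omega(s)=0$ and $x(T)=0$. Finally,
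$$x(t)=\sum_{s>t}\omega(s)\le\sum_{s=1}^T[\omega(s)]_+\le\hat E .$$

For the converse, choose a signed unit vector $f$ such that $b=Bf$ has two positive entries, in rows $i$ and $j$. Let
$$\hat w=([b]_+,-[b]_+),\qquad\hat u=(f,-f).$$
Then $\sum_k\hat d^k=0$ and $\hat E_i=\hat E_j=0$. Obtain $w$ by exchanging the two demand values of node $j$ only. The relation $u\prec\hat u$ forces $u(1)=\alpha f$ for a scalar $\alpha$. Now $x_i(1)=0$ requires $\alpha=1$, whereas $x_j(1)=0$ requires $\alpha=-1$. ∎

Problem 1 is solved by the next statement. Here $\hat x$ denotes the buffer trajectory of the plan $\hat u$ under $\hat w$.

**Corollary 1:** Let $J$ be monotone, and let $\mathcal D$ be any set of demands with $\hat w\in\mathcal D\subseteq\{w:w\prec\hat w\}$. Over causal strategies that ensure $x(T)=0$ on $\mathcal D$,
$$\inf_{\text{strategies}}\ \sup_{w\in\mathcal D}\ J\big(u,\max_t|x(t)|\big)
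=\inf_{\hat u:\ \hat x(T)=0}J\big(\hat u,\max_t|\hat x(t)|\big). \tag{8}$$
The equality also holds for $\hat w\in\mathcal D\subseteq\{w:w\prec_w\hat w\}$ if the terminal conditions are dropped and $|x|,|\hat x|$ are replaced by $-x,-\hat x$. In both cases an optimal plan yields an optimal strategy.

*Proof:* Running a strategy on $\hat w$ produces a plan, which gives "$\ge$". Theorem 2 and monotonicity give "$\le$". ∎

For the cost (2) with convex $\Psi$ and $H$, the right side of (8) is one convex program in $mT$ variables. The second form of the corollary covers an integer budget of uncertainty [19] at each node. There $E$ is the initial stock that prevents shortages, and surplus stock is unrestricted.

For interval demands, the size of the program does not depend on the horizon.

**Corollary 2:** Let all $T\theta_i$ be integers, and consider the demands with $w(t)\in\mathcal W$ and $\sum_tw(t)=T\bar w$. A causal strategy can guarantee
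$$u(t)\in\mathcal U,\qquad|x(t)|\le E,\qquad x(T)=0,\qquad\sum_tu(t)=T\bar u$$
if and only if $B\bar u=\bar w$ and there are $u^{(0)},\dots,u^{(r)}\in\mathcal U$ with
$$\bar u=\sum_k\pi_ku^{(k)},\qquad T\sum_k\pi_k\,[w^{(k)}-Bu^{(k)}]_+\le E. \tag{9}$$

*Proof:* Let $\hat w$ list $w^{(r)},\dots,w^{(0)}$, with $w^{(k)}$ repeated $T\pi_k$ times. The demands in question are exactly those with $w\prec\hat w$.

A solution of (9) gives a plan with $\hat E\le E$ and $\sum_k\hat d^k=0$, so Theorem 2 applies. Majorization keeps the flows in the box $\mathcal U$ and preserves their total.

Conversely, run a strategy on $\hat w$ and apply Lemma 3 to the resulting plan. Let $u^{(k)}$ be the mean of the new plan over the periods with demand $w^{(k)}$, or any point of $\mathcal U$ if $\pi_k=0$. Convexity of the positive part gives (9). ∎

Thus (9) is the exact trade-off between contracted flows, contract length and buffer sizes. For $E=0$ it reduces to (3).

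## V. LONG-RUN ACHIEVABLE FLOWS

We turn to the model of Section II-B. The demand may now depart from its average for arbitrarily long periods, and we will see that bounded buffers are then of no help.

**Lemma 4:** Write $\bar w=\sum_j\rho_jw^j$ as a finite convex combination of points of $\mathcal W$. There is a demand with average $\bar w$ such that, for every flow in $\mathcal U$ that keeps $x$ bounded, all limit points of $Av_T[u]$ lie in $\sum_j\rho_j\,\mathcal U(w^j)$.

*Proof:* Discard zero weights. In cycle $N=1,2,\dots$, hold each $w^j$ for a time $\rho_jN$. Let $u^{j,N}\in\mathcal U$ be the mean flow during that time. Since $x$ is bounded, $Bu^{j,N}\to w^j$. By compactness, the distance from $u^{j,N}$ to $\mathcal U(w^j)$ tends to zero.

The mean flow of cycle $N$ therefore approaches the compact convex set $\sum_j\rho_j\mathcal U(w^j)$. The last, incomplete cycle before time $T$ has length $O(\sqrt T)$, so it affects neither $Av[w]$ nor the limit points of $Av_T[u]$. ∎

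**Lemma 5:** Let $y^k\in\mathcal U(w^{(k)})$ for $k=0,\dots,r$. There are continuous piecewise affine maps $\phi,R_0,\dots,R_r$ on $\mathcal W$ such that, with $z=z(w)$,
$$\phi(w)\in\mathcal U(w),\qquad R_k(w)\in(1-z_k+z_{k+1})\,\mathcal U(w^{(k)}),\qquad
\phi(w)+\sum_kR_k(w)=\sum_ky^k. \tag{10}$$

*Proof:* Let $w$ be a vertex of $\mathcal W$. Apply Lemma 2 to the list $y^r,\dots,y^0$ and call the extracted flow $\phi(w)$. All the resulting flows lie in $\mathcal U$.

The demands $w^{(k)}$ and $w^{(k-1)}$ differ only at node $k$. By (5), this pair leaves a flow with demand $w^{(k)}$ if $z_k=0$, and with demand $w^{(k-1)}$ if $z_k=1$. Hence exactly $1-z_k+z_{k+1}$ of the remaining flows have demand $w^{(k)}$. Let $R_k(w)$ be their sum. This gives (10) at the vertices.

As in [1], interpolate affinely on a triangulation of $\mathcal W$ that uses only its vertices. The relations (10) are preserved, because the sets are convex and the coefficients $1-z_k+z_{k+1}$ are nonnegative and affine in $w$. ∎

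If the triangulation is the one obtained by sorting the $z_i$, evaluating these maps at a point involves only $r+1$ vertices. No enumeration is needed.

**Theorem 3:** For the boxes $\mathcal U,\mathcal W$ of Section II-B, the set of achievable flows is $\mathcal A(\bar w)$. Moreover, for each $\bar u\in\mathcal A(\bar w)$ and $\tau>0$ there is a causal strategy with $x\equiv0$ such that, for every demand with values in $\mathcal W$, every arc $e$ and every $t$,
$$\Big|\int_0^t(u_e-\bar u_e)\Big|\le(u_e^+-u_e^-)\Big((r+1)\tau+2\sum_{i=1}^r\max_{s\le t}|X_i(s)|\Big), \tag{11}$$
where $X_i(s)=\int_0^s(z_i(w)-\theta_i)$.

*Proof:* Lemma 4, applied to $\bar w=\sum_k\pi_kw^{(k)}$, shows that achievable flows lie in $\mathcal A(\bar w)$.

Conversely, let $\bar u=\sum_k\pi_ku^{(k)}$ as in (3). The controller stores masses $M_k\ge0$ and vectors $Y_k\in M_k\,\mathcal U(w^{(k)})$, all initially zero. At each time $j\tau$, $j=0,1,\dots$, it does the following.

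1. For each $k$ with $M_k<\tau$, add $(\tau-M_k)u^{(k)}$ to $Y_k$ and raise $M_k$ to $\tau$.
2. Fix $y^k=Y_k/M_k$ and take the maps of Lemma 5.
3. Until time $(j+1)\tau$, use $u=\phi(w)$ and integrate
$$\dot M_k=\pi_k-z_k+z_{k+1},\qquad\dot Y_k=\pi_ku^{(k)}-y^k+R_k(w). \tag{12}$$

We check that $M_k\ge0$ and $Y_k\in M_k\mathcal U(w^{(k)})$ persist. At a time $j\tau+s$ in this interval,
$$Y_k=(M_k(j\tau)-s)\,y^k+s\pi_ku^{(k)}+\int_{j\tau}^{j\tau+s}R_k(w).$$
Each term lies in a nonnegative multiple of $\mathcal U(w^{(k)})$. By (10) and (12), the multiples add up to $M_k(j\tau+s)$.

Let $\ell_k(t)$ be the total mass added in step 1 up to time $t$, and let $\ell=\sum_k\ell_k$. With $X_0=X_{r+1}=0$, equation (12) gives $M_k=\ell_k-X_k+X_{k+1}$. At the last increase of $\ell_k$ we have $M_k=\tau$, so
$$\ell_k(t)\le\tau+\max_{s\le t}|X_k(s)|+\max_{s\le t}|X_{k+1}(s)|. \tag{13}$$

Also $\sum_kM_k=\ell$, and $\sum_k\dot Y_k=\bar u-u$ between updates. Hence
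$$\int_0^t(u-\bar u)=\sum_k\ell_ku^{(k)}-\sum_kY_k .$$
Both sums on the right lie in $\ell\,\mathcal U$. Together with (13), this proves (11).

If $Av[w]=\bar w$, then $\max_{s\le t}|X_i(s)|=o(t)$, so $Av[u]=\bar u$. ∎

We return to the cost of [1]. For a continuous function $\Psi$ on $\mathcal U\times\mathcal W$, put
$$C(u,w)=\limsup_{T\to\infty}\Psi(Av_T[u],Av_T[w]),\qquad V(\bar w)=\min_{\bar u\in\mathcal A(\bar w)}\Psi(\bar u,\bar w).$$

**Theorem 4:** Consider the model of Section II-B.

(i) Over causal strategies with bounded buffers and demands with average $\bar w$, the min-max value of $C$ is $V(\bar w)$. It is attained without buffers.

(ii) If $\Psi$ is convex in its first argument, one causal strategy without buffers gives $C(u,w)\le V(Av[w])$ for every demand that has an average. It need not know that average.

*Proof:* Part (i) follows from Lemma 4 and Theorem 3.

For (ii), observe that $\mathcal A(\bar w)=\int_0^1\mathcal U(w^{[s]})\,ds$, where $w^{[s]}$ is the vertex with $z_i=1$ exactly when $\theta_i>s$. Changing $\theta$ to $\theta'$ changes this vertex on a set of measure at most $\|\theta-\theta'\|_1$. Hence $\mathcal A$ is continuous in the Hausdorff metric, and $V$ is continuous.

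On $[2^j,2^{j+1})$, $j\ge0$, restart the strategy of Theorem 3 with the estimate $\bar w_j=Av_{2^j}[w]$ and a target $\bar u_j$ attaining $V(\bar w_j)$. On $[0,1)$ use any estimate and any admissible target.

Suppose that $Av[w]=\bar w$. Uniformly for $t$ in the $j$th interval,
$$\int_{2^j}^t(w-\bar w_j)=t\,(Av_t[w]-\bar w_j)=o(2^j).$$
By (11), $Av_T[u]$ differs by $o(1)$ from the time average of the targets. Moreover, $\Psi(\bar u_j,\bar w)\to V(\bar w)$. Jensen's inequality and uniform continuity of $\Psi$ complete the proof. ∎

**Remark 1:** For jointly convex $\Psi$, formula (3) gives $V(\bar w)\le\sum_k\pi_kV(w^{(k)})$. Thus $V$ is maximal at a vertex, in agreement with [1, Theorem 2]. Theorem 4 supplies the value at every other average demand. The bound in [1, Remark 8] is obtained by relaxing $\mathcal A(\bar w)$ to $\mathcal U(\bar w)$.

## VI. MEMORY VERSUS AFFINE STRATEGIES

In this section there are no buffers, $r\ge1$, and $0<\theta_i<1$ for $i=1,\dots,r$. For $0<\lambda\le1$ put $\mathcal W_\lambda=\bar w+\lambda(\mathcal W-\bar w)$. Call $\bar u$ *affinely achievable on* $\mathcal W_\lambda$ if some matrix $D$ satisfies
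$$\bar u+D(w-\bar w)\in\mathcal U(w)\qquad\text{for all }w\in\mathcal W_\lambda .$$

A *finite-state* strategy uses $u(t)=\Phi(q_j,w(t))\in\mathcal U(w(t))$ on $[j\tau,(j+1)\tau)$. Here $q_j$ lies in a finite set, and $q_{j+1}$ is a fixed function of $q_j$ and of the demand in that interval. Memoryless strategies are the case of one state. Part (i) below extends the static result of [2].

**Theorem 5:**

(i) A flow achieved by a finite-state strategy is affinely achievable on $\mathcal W$.

(ii) If $\theta_1,\dots,\theta_r$ take $\nu$ distinct values, every achievable flow is affinely achievable on $\mathcal W_{1/\nu}$, and hence on $\mathcal W_{1/r}$.

(iii) For every $r\ge2$ and $1/r<\lambda\le1$, the network of Example 1 has an average demand and an achievable flow that is not affinely achievable on $\mathcal W_\lambda$.

*Proof:* (i) Restrict the demand to one vertex of $\mathcal W$ per interval. Choose a reachable state $q$ in a closed, strongly connected class of the transition graph. Let $K$ be the convex cone generated by the vectors $\int(w-\bar w,\,u-\bar u)$ of the closed walks at $q$.

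If $(0,Y)\in K$, then $Y=0$. Indeed, we can steer to $q$ and repeat the finitely many walks that represent $(0,Y)$, with frequencies proportional to their coefficients. The demand then has average $\bar w$, while $Av[u]-\bar u$ is a positive multiple of $Y$.

Now hold a vertex $w$ for a long time and then return to $q$ in a bounded number of steps. This shows that the closure of $K$ contains $(w-\bar w,\,u_w-\bar u)$ for some $u_w\in\mathcal U(w)$.

Since $\bar w$ is in the relative interior of $\mathcal W$, the first projection of $K$ is dense in the span of $\mathcal W-\bar w$. Being convex, it is the whole span. Given $(X,Y),(X,Y')\in K$, choose $(-X,Z)\in K$; then $Y=-Z=Y'$. So $K$ is the graph of a linear map $D$, and $u_w=\bar u+D(w-\bar w)$ at every vertex. Convexity gives (i).

(ii) Let $G$ be the set of nodes whose $\theta_i$ equals a given value $\vartheta$. Let $w^0$ and $w^1$ equal $\bar w$ outside $G$, and equal $w^-$ and $w^+$ respectively on $G$. By Lemma 4,
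$$\bar u=(1-\vartheta)u^0+\vartheta u^1,\qquad u^j\in\mathcal U(w^j).$$
Take $L$ from Lemma 1 for $f=u^1-u^0$, and put
$$\Phi_G(w)=u^0+\vartheta(f-LBf)+L(w-w^0),\qquad w^0\le w\le w^1 .$$

The three vectors $f-LBf$, $L(w-w^0)$ and $L(w^1-w)$ are each $\sqsubseteq f$, and they add up to $f$. So $\Phi_G(w)$ lies between $u^0$ and $u^1$ on every arc. Also $B\Phi_G(w)=w$ and $\Phi_G(\bar w)=\bar u$.

With $P_G$ the coordinate projection onto $G$, the required strategy on $\mathcal W_{1/\nu}$ is
$$\frac1\nu\sum_G\Phi_G\big(\bar w+\nu P_G(w-\bar w)\big).$$

(iii) Let $\theta_i=\varepsilon^i$ for $i=1,\dots,r$, with $0<\varepsilon<1$. At $w^{(k)}$, serve customer $k$ through the hub and customers $1,\dots,k-1$ privately. At $w^{(0)}$ use the zero flow. By Theorem 3, the flow with
$$\bar p_i=\theta_{i+1}\le\varepsilon\theta_i,\qquad\bar s_i=\pi_i\le\varepsilon$$
is achievable.

Suppose that it is affinely achievable on $\mathcal W_\lambda$, and write $p_i=\bar p_i+\sum_jD_{ij}(w_j-\theta_j)$. Put $\gamma=\lambda(1-\varepsilon)$. Starting from $\bar w$, we vary one coordinate at a time.

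- Lowering $w_i$ by $\lambda\theta_i$ and using $p_i\ge0$ gives $D_{ii}\le\varepsilon/\lambda\le\varepsilon/\gamma$.
- For $j\ne i$, raising $w_j$ by $\gamma$ and using $s_i\ge0$ gives $D_{ij}\le\varepsilon/\gamma$.

Now raise all demands by $\gamma$, which stays within $\mathcal W_\lambda$. Then $p_i\le(r+1)\varepsilon$ for every $i$, so
$$g=\sum_i(w_i-p_i)\ge r\lambda(1-\varepsilon)-r(r+1)\varepsilon. \tag{14}$$
For small $\varepsilon$ this exceeds the capacity $1$. ∎

With $\lambda=1$, inequality (14) shows that an affine strategy needs a hub capacity close to $r$. With memory, capacity $1$ suffices.

**Remark 2:** Multistage affine rules do no better. In the setting of Corollary 2 with $E=0$, suppose that a feasible rule makes each $u(t)$ affine in the entire demand sequence. Averaging the rule over all permutations of time preserves the constraints and gives
$$u(t)=u_0+D(w(t)-\bar w)+D'\sum_s(w(s)-\bar w).$$
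The last term vanishes, and summing over $t$ gives $u_0=\bar u$. Since $1\le T\theta_i\le T-1$, the demand $w(1)$ can be any point of $\mathcal W$. So $\bar u$ is affinely achievable on $\mathcal W$.

## VII. CONCLUSIONS

For single-commodity networks with node-wise majorization constraints, planning for the coincident demand is enough. The plan can be carried out on-line with the same arc totals, majorized arc profiles and no greater buffer depletion. For interval demands this determines the achievable average flows and the min-max cost for each average demand. Without buffers, some of these flows cannot be achieved by any finite-state strategy.

These guarantees are min-max; they do not assert optimality for each individual realization. Our results also do not cover holding costs accumulated over time, transport delays, or constraints that exclude coincident peaks. For systems outside Assumption 1, such as those with assembly operations, the converse in Theorem 2 shows that the exact comparison fails. How closely it can be approximated there remains open.
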